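# FIVE VERTICES AT A TIME: COMPOSED REGRET CERTIFICATES FOR MAXCUT ESCAPE SEMIDEFINITE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predicted cut can be certified piece by piece: bound the regret of committing to a small region, contract the region, and repeat. We ask whether the sum of these local bounds can prove more than one global convex relaxation. For the MaxCut certificates of AIRGraph, the answer changes at exactly five vertices. Joint certificates on at most four vertices, mixed with flow certificates on regions of any size, never improve on the cycle linear program. Joint certificates on five vertices prove zero regret on unweighted graphs of maximum degree four for which sum-of-squares needs degree $n^{\Omega(1)}$. Consequently, no polynomial-size semidefinite relaxation dominates them. We also bound the advantage: Sherali–Adams at level $O(k/\varepsilon^2)$ comes within a factor $1+\varepsilon$ of every upper bound composed from $k$-vertex certificates, without knowing the prediction or the order of commitment.

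## 1 INTRODUCTION

Enforcing part of a predicted solution can lower the best attainable objective. AIRGraph (Anonymous, 2027) calls this loss *augmented-instance regret* and bounds it at test time. Its strongest MaxCut bound, the *joint certificate*, maximizes over all subsets of the committed region, so it is cheap only for small regions. That paper also shows that a committed region can be contracted, and that certificates add when each is recomputed after the preceding commitments.

Together, these facts give a proof system. A verifier examines $k$ vertices of the current graph, records their certificate, contracts them, and continues until one vertex remains. The recorded numbers bound the regret of the whole cut. For fixed $k$, every step is a constant-size check.

One might expect a local relaxation to capture such local reasoning. Consider $K_5$. Its maximum cut is 6, the cycle linear program (LP) gives $20/3$, and one five-vertex certificate gives 6. Adding all five-vertex inequalities to the LP removes the discrepancy. After a contraction, however, a vertex stands for a weighted majority of earlier vertices, and later steps reason about majorities of majorities. Our question is: *which convex relaxation, if any, proves everything that can be certified $k$ vertices at a time?*

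**Contributions.** The answer has three parts.

(1) **Collapse up to four vertices.** Any sequence of four-vertex joint certificates and arbitrary flow certificates is dominated by the cycle LP of the original graph (Theorem 4.1).

(2) **Separation at five vertices.** Five-vertex certificates prove optimality on bounded-degree graphs that require polynomial sum-of-squares degree. No semidefinite program (SDP) of polynomial size matches them on all graphs (Theorem 4.2 and Corollary 4.3).

(3) **Approximate simulation for every region size.** Level $r$ of Sherali–Adams matches all $k$-vertex compositions up to relative error $O(\sqrt{k/r})$ (Theorem 4.6). For each fixed $k\ge5$, the worst-case error of both hierarchies is therefore $r^{-\Theta(1)}$.

Section 2 discusses earlier work, Sections 3–4 state the model and results, and Appendix A contains the proofs.

## 2 RELATED WORK

**Regret certificates.** The joint, flow, and cheap certificates, parity contraction, and sequential composition are taken from Anonymous (2027). That work orders the certificates on a single region and proves that composition is sound. It does not study the strength of the composed bound.

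**Persistency and data reduction.** A zero joint certificate is the hypothesis of the subgraph criterion of Lange et al. (2019, Theorem 3), imposed on every cut of the region. Their implementation tests a flow-based relaxation of that criterion. Related rules appear in exact solvers (Rehfeldt et al., 2023) and in FastHare, which repeatedly contracts pairs and triples (Thai et al., 2022). For energy minimization, Shekhovtsov (2014) derives several persistency methods from one LP-based condition. Our separation shows that the iterated subgraph criterion is not dominated by any polynomial-size LP or SDP relaxation, even on five-vertex subgraphs.

**Lower bounds for relaxations.** MaxCut on odd complete graphs requires linear sum-of-squares degree (Grigoriev, 2001; Laurent, 2003), and Lee et al. (2015) turn degree bounds into SDP size bounds. Large complete graphs have no small region with a zero certificate, so they do not answer our question. We need hard instances that can also be dismantled by constant-size steps.

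**Proof complexity.** Redundancy rules also reason "without loss of generality" (Heule et al., 2017; Bonacina et al., 2025). Those rules add clauses and may use large witnesses, whereas each step here has constant size and shrinks the graph. Our construction encodes the sink-of-DAG principle, which Göös et al. (2022) used to separate resolution from Sherali–Adams with small coefficients. The proof of Lemma 4.5 borrows their idea of randomly planting paths, and the use of Markov's inequality from Nisan & Szegedy (1994).

## 3 SEQUENTIAL-CERTIFICATE FRAMEWORK

A signed instance $G=(V,E,w,b)$ has nonnegative weights and value
$$v_G(x)=\sum_{uv\in E}w_{uv}\mathbf 1[x_u\oplus x_v=b_{uv}],\qquad x\in\{0,1\}^V,$$
with maximum $\mathrm{OPT}(G)$. Edges with $b=0$ are *equality edges*, and those with $b=1$ are *inequality edges*. Ordinary MaxCut has only inequality edges.

A commitment fixes the relative labels on a region $W$. Let $P_W$ and $N_W$ be the internal edges it satisfies and violates, and put $C_W=w(P_W)$. Let $d_v$ be the weight from $v$ to $V\setminus W$, let $D=d(W)$, and let $\delta_W(S)$ be the internal cut of $S\subseteq W$. The joint certificate is
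$$U^{\rm joint}_W=\max_{S\subseteq W}\Big\{w(N_W\cap\delta_W(S))-w(P_W\cap\delta_W(S))+\min\{d(S),D-d(S)\}\Big\}\ \ge 0.\tag{1}$$

For the flow certificate, fix a root $z\in W$. Choose $q_e\in[0,w_e]$, $\eta\in[0,1]$, and $o_g\ge0$ so that $P_W$, with capacities $w_g+o_g$, can simultaneously route $q_e$ between the ends of each $e\in N_W$ and $\eta d_v$ from each $v$ to $z$. Then $U^{\rm flow}_W$ is the minimum of
$$\sum_{e\in N_W}(w_e-q_e)+\sum_{g\in P_W}o_g+(1-\eta)D/2.\tag{2}$$
The cheap certificate is the value of (2) when nothing is routed.

The contraction $G/W$ replaces $W$ by one vertex, deletes the internal edges, and adjusts boundary parities to the committed labels. Parallel edges are kept.

### 3.1 Schedules

**Definition 3.1 (Schedule).** *A schedule is a sequence $G_0=G$, $G_j=G_{j-1}/W_j$ that ends in a single vertex. It is a $k$-schedule if each $W_j$ has at most $k$ vertices of $G_{j-1}$.*

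Write $C_j$ and $U_j$ for the fixed value and the certificate at step $j$, both computed in $G_{j-1}$. A schedule determines a labeling $\widehat x$, up to complementation, with $v_G(\widehat x)=\sum_jC_j$. Sequential composition (Anonymous, 2027, Theorems 3.5 and 4.6–4.8) gives
$$\mathrm{OPT}(G)-v_G(\widehat x)\le\sum_jU_j.$$
The best upper bound on $\mathrm{OPT}(G)$ obtainable from $k$-vertex regions is thus
$$B_k(G)=\min_{k\text{-schedules}}\ \sum_j\big(C_j+U_j^{\rm joint}\big).$$

### 3.2 Global relaxations

The *cycle LP* ranges over pseudometrics $\rho:V^2\to[0,1]$ in which every triangle has perimeter at most 2. Its value is
$$\mathrm{LP}(G)=\max_\rho\ \sum_{b_e=1}w_e\rho(e)+\sum_{b_e=0}w_e(1-\rho(e)).$$

Write $F\preceq_rF'$ if $F'-F$ is a sum of nonnegative functions that each depend on at most $r$ labels. The level-$r$ *Sherali–Adams* bound $\mathrm{SA}_r(G)$ is the least $\gamma$ with $v_G\preceq_r\gamma$.

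The *sum-of-squares* bound $\mathrm{SOS}_r(G)$ is the least $\gamma$ such that $\gamma-v_G$ is, on $\{0,1\}^V$, a sum of squares of polynomials of degree at most $r$. Taking square roots of local functions shows $\mathrm{SOS}_r\le\mathrm{SA}_r$.

For general SDPs we use the model of Lee et al. (2015, Definition 1.4). A relaxation of size $R$ is an $R$-dimensional space of functions on $\{0,1\}^n$, chosen independently of the graph. Its bound is the least $\gamma$ for which $\gamma-v_G$ is a sum of squares of functions in that space.

## 4 THE ROLE OF REGION SIZE

### 4.1 Four vertices and flow certificates

**Theorem 4.1 (Collapse to the cycle LP).** *Suppose each step of a schedule uses either the joint certificate on at most four vertices, or the flow or cheap certificate on any region. Then*
$$\sum_jU_j\ \ge\ \mathrm{LP}(G)-v_G(\widehat x).$$
*In particular, $B_4(G)\ge\mathrm{LP}(G)$ for every $G$.*

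The proof performs each contraction on a fractional solution. Four points of that solution admit a true distribution over cuts, so their weighted majority can be added as a new point of the metric (Appendix A.1).

### 4.2 Five vertices

**Theorem 4.2 (Five-vertex separation).** *For every $r\ge1$ there is a simple unweighted MaxCut instance $G_r$, with maximum degree four and $O(r^{25})$ vertices, such that*

*(i) $G_r$ has a 5-schedule whose joint certificates are all zero, so $B_5(G_r)=\mathrm{OPT}(G_r)$;*

*(ii) $\mathrm{SOS}_r(G_r)>\mathrm{OPT}(G_r)+1$.*

The graph and the schedule are explicit. Since the gap exceeds one, rounding the relaxation down to an integer does not close it.

**Corollary 4.3 (No polynomial-size SDP).** *Suppose an SDP relaxation gives a bound of at most $B_5(G)+1$ on every $n$-vertex unweighted graph of maximum degree at most four. Then its size is $n^{\omega(1)}$.*

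The construction makes optimality of a cut imply that a pointer graph has a sink. Take a root in layer 0 and layers $1,\dots,h$ with $3K$ nodes each. A *configuration* $\xi$ marks some nodes, including the root, as active. Every active node outside layer $h$ points to one active node of the next layer. A node's *state* records whether it is active and where it points. Active nodes of layer $h$ are *sinks*, and their number satisfies $\mathrm{sk}(\xi)\ge1$. A scalar or vector function of $\xi$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ states.

**Lemma 4.4 (Encoding sinks by cuts).** *Let $m=3Kh+1$. There is a simple unweighted graph $G$, with maximum degree four and $O(m^5)$ vertices, that has a 5-schedule with all joint certificates zero. Moreover, there is a map $\xi\mapsto x(\xi)\in\{0,1\}^V$, each coordinate of degree at most two, with*
$$\mathrm{OPT}(G)-v_G(x(\xi))=2\,\mathrm{sk}(\xi)-2.$$

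**Lemma 4.5 (Counting sinks needs high degree).** *There is an absolute constant $c_0$ such that, if $r\geq1$, $h\ge c_0r$, and $K\ge c_0r^4$, then no vector function $\Psi$ of degree at most $r$ satisfies $\|\Psi(\xi)\|^2=\mathrm{sk}(\xi)-\frac12$ on all configurations.*

The graph in Lemma 4.4 is a long bundle of wires whose labels store a counter. A five-vertex step absorbs a gadget that lets two wires exchange labels at no cost. A three-vertex majority step lets the counter be reset. The schedule implicitly tracks the majority label of the bundle through all resets, while each vertex label depends on very little of $\xi$. Appendices A.2–A.4 prove both lemmas.

*Proof of Theorem 4.2.* Choose $h=O(r)$ and $K=O(r^4)$ so that Lemma 4.5 applies to degree $2r$, and take the graph of Lemma 4.4. Then $m=O(r^5)$, which gives the size bound and (i). If (ii) failed, we would have $\mathrm{OPT}+1-v_G=\|Q\|^2$ for a vector polynomial $Q$ of degree at most $r$. Then $\Psi(\xi)=Q(x(\xi))/\sqrt2$ would have degree at most $2r$ and squared norm $\mathrm{sk}(\xi)-\frac12$, a contradiction. □

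### 4.3 Arbitrary region size

**Theorem 4.6 (Approximate simulation).** *For every signed instance and all integers $k,s\ge2$,*
$$\mathrm{SA}_{(k+1)s}(G)\le\Big(1+\frac{2}{\sqrt s}\Big)B_k(G).$$

The loss does not depend on the number or depth of the steps. The proof represents each contracted vertex by a random function of $s$ original labels. If one vertex of a region carries at least half of its boundary, that vertex's function is reused without loss. Otherwise the function is resampled, and the sampling error is charged to the step's own $C_j+U_j$ (Appendix A.6).

Theorems 4.2 and 4.6 together show that, for $k\ge5$ and $r\ge2(k+1)$,
$$1+\Omega(r^{-25})\ \le\ \sup_G\frac{\mathrm{SOS}_r(G)}{B_k(G)}\ \le\ \sup_G\frac{\mathrm{SA}_r(G)}{B_k(G)}\ \le\ 1+O\big(\sqrt{k/r}\big).\tag{3}$$

## 5 DISCUSSION AND CONCLUSION

**What composition provides.** With flow certificates or four-vertex regions, composition may save time, but it cannot improve on one cycle LP solve. With five-vertex regions, the order of commitment is a short optimality proof that polynomial-size relaxations cannot always replace. A predictor that outputs an order along with its labels can therefore supply such proofs.

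**Scope and limitations.** We do not determine the complexity of finding the best schedule. Small regions are not always useful: on $K_{n,n}$ with $n>2k$, the cycle LP is exact, yet every region with between 2 and $k$ vertices has a positive certificate. The exponent 25 is not optimized, and the exact exponent in (3) remains open. The results are worst-case statements, and we report no experiments.

**Conclusion.** Composed joint certificates are dominated by a polynomial-size relaxation exactly when their regions have at most four vertices. For every larger fixed size, the standard hierarchies approach them at an inverse-polynomial rate and no faster.

## A PROOFS

*Switching* a vertex complements its label and the parities of its edges. It preserves all bounds and certificates above. We may therefore assume that committed labels are all 0. Then $P_W$ and $N_W$ are the internal equality and inequality edges, and contraction simply identifies vertices.

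### A.1 Collapse to the cycle LP

*Proof of Theorem 4.1.* It suffices to prove, for one step,
$$\mathrm{LP}(G)\le C_W+U_W+\mathrm{LP}(G/W).\tag{4}$$
These inequalities telescope, and the final one-vertex instance has value 0.

Let $\rho$ be optimal for $G$. Extend it to the literals $V^\pm=\{u,\bar u:u\in V\}$ by $\rho(\bar u,v)=\rho(u,\bar v)=1-\rho(u,v)$ and $\rho(\bar u,\bar v)=\rho(u,v)$. The LP constraints say exactly that this extension is a pseudometric.

Call $\psi:V^\pm\to\mathbb R$ a *point* if it is 1-Lipschitz and $\psi(\bar u)=1-\psi(u)$. For $u,v\in V$, a point satisfies
$$|\psi(u)-\psi(v)|\le\rho(u,v)\le\psi(u)+\psi(v)\le2-\rho(u,v).$$
Hence giving the contracted vertex the distances $\psi$ is feasible for $G/W$. Moving a boundary edge $e$ from $v\in W$ to that vertex loses at most $w_e\psi(v)$. So (4) follows if some point satisfies
$$\sum_{e\in N_W}w_e\rho(e)-\sum_{g\in P_W}w_g\rho(g)+\sum_{v\in W}d_v\psi(v)\le U_W.\tag{5}$$

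*Joint certificate, $|W|\le4$.* On at most four vertices the LP describes the cut polytope (Barahona & Mahjoub, 1986). So there is a random $S\subseteq W$ that separates each pair $u,v\in W$ with probability $\rho(u,v)$. Complement $S$ where necessary so that $d(S)\le D/2$. Put $\psi_0(v)=\Pr[v\in S]$ and $\psi_0(\bar v)=1-\psi_0(v)$. This function is 1-Lipschitz on $W^\pm$, and averaging (1) over $S$ gives (5) for $\psi_0$.

Extend it using McShane's formula, followed by symmetrization:
$$\phi(u)=\min_{a\in W^\pm}\{\psi_0(a)+\rho(a,u)\},\qquad\psi(u)=\tfrac12\big(1+\phi(u)-\phi(\bar u)\big).$$
Both functions are 1-Lipschitz and agree with $\psi_0$ on $W^\pm$, and $\psi$ is a point.

*Flow and cheap certificates.* Take any feasible $(q,\eta,o)$. Each flow path is at least as long under $\rho$ as the distance between its ends, so
$$\sum_{e\in N_W}q_e\rho(e)+\eta\sum_vd_v\rho(v,z)\le\sum_{g\in P_W}(w_g+o_g)\rho(g).$$
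The function $\psi=\eta\rho(z,\cdot)+(1-\eta)/2$ is a point. Since $\rho\le1$, the displayed inequality bounds the left side of (5) by (2). □

### A.2 The graph and its schedule

We first build a signed unit-weight multigraph $H$. Define the *excess* of a labeling as $v_H(0)-v_H(x)$. An edge with differently labeled ends contributes $+1$ if it is an equality edge and $-1$ otherwise. By (1), a region has certificate zero exactly when
$$\text{the internal excess of }\mathbf 1_S\text{ is at least }\min\{d(S),D-d(S)\}\quad\text{for all }S\subseteq W.\tag{6}$$
This condition is unchanged by complementing $S$, and it survives any decrease of boundary weights.

A *port* is a place reserved at a vertex for one later edge. Its label is that vertex's label.

**Hubs.** A level-0 hub is a triangle of equality edges with two ports at each vertex, so it has $D_0=6$ ports. A level-$(j+1)$ hub consists of five level-$j$ hubs in a cycle. With $\mu=\lfloor D_j/3\rfloor$, consecutive copies are joined by $\mu$ equality edges between ports. Each copy retains $\mu$ ports and discards any others.

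Thus $D_{j+1}=5\lfloor D_j/3\rfloor$. The sequence begins $6,10,15,25$ and satisfies $D_{j+1}\ge\frac32D_j$. Since $(3/2)^4>5$, some hub with $O(m^4)$ vertices has at least $4m$ ports. From now on, "hub" means this one, with exactly $4m$ ports retained.

Hubs can be contracted from the bottom up with zero certificates. In a triangle, each nontrivial cut has weight 2, and its singleton side has boundary weight at most 2. In a cycle of five contracted copies, each nontrivial cut has weight at least $2\mu$, and its smaller side has boundary weight at most $2\mu$. So (6) holds in both cases.

**Gadgets.** Starting from one hub, we maintain an ordered list of open ports and attach three kinds of gadget. We check (6) for each, assuming that everything built earlier has been contracted to one vertex $a$.

*Exchange.* This consumes ports $t_1,t_2$ and adds vertices $u_1,u_2,o_1,o_2$. Its equality edges are $t_1u_1$, $t_2u_2$, and the four edges $u_io_j$. Its inequality edges are $u_1u_2$ and $o_1o_2$. One new port at each of $o_1,o_2$ replaces the consumed ports. Writing vertices for their labels, the excess is
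$$|t_1-u_1|+|t_2-u_2|+(u_1+u_2-o_1-o_2)^2.\tag{7}$$
For the region $\{a,u_1,u_2,o_1,o_2\}$, assume $a\notin S$, and put $u=u_1+u_2$ and $o=o_1+o_2$. The excess is $u+(o-u)^2\ge o=d(S)$, because $o-u$ is an integer. So (6) holds. This is a switching of the pentagonal inequality (Deza & Laurent, 1997).

*Fork.* This acts on $4m$ open ports and adds two hubs $p,q$. The first $2m$ ports stay open. Equality edges join the next $m$ ports to $p$, the last $m$ ports to $q$, and $m$ ports of $p$ to $m$ ports of $q$. The new list has $6m$ ports: the $2m$ old ones, then $2m$ from $p$, then $2m$ from $q$. After both hubs are contracted, every vertex of $\{a,p,q\}$ has boundary weight $2m$, and every nontrivial cut has weight $2m$. So (6) holds.

*Cap.* This consumes two consecutive ports. It adds a vertex with an equality edge to the first and an inequality edge to the second. In the region formed by $a$ and the new vertex, both sides of (6) are zero. In labelings we give the new vertex the label of its first port, so a cap on the labels $01$ has excess $-1$.

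A *router* is a bubble-sort network on all open ports, with an exchange in place of each comparator. It has $O(m^2)$ vertices. Given its input labels, we can label it so that it flips any chosen inputs and then applies any chosen permutation. Each flip is made on the first edge $t_iu_i$ of its wire, and each exchange either passes or swaps its two labels. By (7), **the excess of the router equals the number of flips**.

**Assembly.** The graph $H$ consists of the following parts, in order.

1. *Start:* a hub and a router.
2. *Stages $i=1,\dots,m$:* a router, a fork, a second router, and $m$ caps on the last $2m$ ports. Each stage begins and ends with $4m$ ports.
3. *End:* a router and $2m$ caps.

It has $O(m^5)$ vertices and maximum degree four. Contracting the hubs, and then the gadgets in order, is a 5-schedule with zero certificates. Hence the all-zero labeling is optimal.

To obtain $G$, replace each equality edge $uv$ by a path $u,z,v$ of two inequality edges. The result is a simple unweighted MaxCut instance of maximum degree four. Committing $z$ opposite to $u$ has certificate zero, since the internal edge has weight 1 and $d_z=1$. These contractions turn $G$ into $H$, so $G$ has the required schedule. Extending a labeling of $H$ by $x_z=1-x_u$ makes $\mathrm{OPT}(G)-v_G(x)$ equal to its excess in $H$.

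### A.3 Encoding configurations

*Proof of Lemma 4.4.* It remains to define $x(\xi)$ on $H$. Number the $m$ nodes starting with layer $h$ and ending with the root, so that pointers lead to smaller numbers. Let $y_i$ indicate that node $i$ is active. Put $n_i=y_1+\dots+y_i$, and define the words
$$y^{(i)}=y_1\cdots y_i\,0^{m-i},\qquad Z_i=y^{(i)}\ 0\ 1^{2m-1}\ 0^m.$$
We arrange that the open ports carry $Z_i$ after stage $i$. Every hub receives a constant label and so has excess zero.

*Start.* Label the hub 0 and flip $2m-1$ wires to obtain $Z_0$. The excess is $2m-1$.

*Stage $i$, node $i$ inactive.* The first router changes nothing. Set $p=1$ and $q=0$. Only the edges between the two hubs are violated, so the fork has excess $m$. Its output is
$$y^{(i)}\,0\,1^{m-1}\,1^{2m}\,0^{2m}.$$
The second router applies a fixed permutation to obtain $Z_i(01)^m$. The caps contribute $-m$, so the stage has excess $0$.

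*Stage $i$, node $i$ active.* The flips in the first router depend on the node's state.

- If $i$ points to $j<i$, then $y_j=1$. Flip every 1 among the first $m$ positions except position $j$. This takes $n_{i-1}-1$ flips.
- If $i$ is a sink, flip every 1 among the first $m$ positions, and also the 0 in position $m+1$. This takes $n_{i-1}+1$ flips.

In both cases the resulting word has exactly $2m$ ones and is determined by the state of $i$. Permute it to $0^{2m}1^{2m}$ and set $p=q=1$. The fork has excess 0 and outputs $0^{2m}1^{4m}$.

The second router uses a fixed permutation taking this word to $1^{3m}0^m(01)^m$. That word differs from $Z_i(01)^m$ in $m+1-n_i$ positions, and we flip the corresponding inputs. The caps contribute $-m$. Since $n_i=n_{i-1}+1$, the excess of the stage is
$$(n_{i-1}\mp1)+(m+1-n_i)-m=\mp1.$$
It is $-1$ for a node with a pointer and $+1$ for a sink.

*End.* The root is active, so $y_m=1$. Flip the other $n_m-1$ ones among the first $m$ positions. This leaves a fixed word with $2m$ ones, which we permute to $(01)^{2m}$. The caps contribute $-2m$.

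The total excess is
$$(2m-1)+\mathrm{sk}-(n_m-\mathrm{sk})+(n_m-1)-2m=2\,\mathrm{sk}-2.$$

All labels in the start and end parts are constants. Once the state of node $i$ is known, both permutations of stage $i$ are fixed, and every label created in that stage is a constant or a single $y_j$. Summing over the possible states of $i$ expresses each label as a function of degree at most two. □

### A.4 The degree lower bound

We first show that a bounded low-degree function barely notices one randomly placed insertion.

**Lemma A.1 (Insertion).** *If $\Phi$ is a vector polynomial of degree at most $r$ on $\{0,1\}^K$ and $\|\Phi\|^2\le A$, then*
$$\sum_t\|\Phi(e_t)-\Phi(0)\|^2\le16r^2A.$$

*Proof.* Let $g(p)=\mathbb E\|\Phi(z)-\Phi(0)\|^2$, where $z$ has independent Bernoulli$(p)$ coordinates. This polynomial has degree at most $2r$ and maps $[0,1]$ into $[0,4A]$. Markov's inequality for polynomials gives $g'(0)\le(2r)^2\cdot4A$, and $g'(0)$ is the stated sum. □

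*Proof of Lemma 4.5.* Suppose $\Psi$ exists. Name the nodes of layer $\ell$ as $(\ell,c,j)$, with color $c\in\mathbb Z_3$ and index $j\in\mathbb Z_K$. Let $\omega$ consist of independent uniform indices $j_{\ell,c}\in\mathbb Z_K$ and shifts $\sigma_1,\dots,\sigma_{h-2}\in\mathbb Z_3$. Write $u_{\ell,c}=(\ell,c,j_{\ell,c})$.

For nonempty $J\subseteq\mathbb Z_3$, define a configuration $X_J(\omega)$. Its active nodes are the root, all $u_{\ell,c}$ with $\ell<h$, and the sinks $u_{h,c}$ with $c\in J$. Its pointers are as follows.

- The root points to $u_{1,0}$.
- For $\ell\le h-2$, node $u_{\ell,c}$ points to $u_{\ell+1,c+\sigma_\ell}$.
- Node $u_{h-1,c}$ points to $u_{h,c}$ if $c\in J$, and to $u_{h,\min J}$ otherwise.

Layers $1,\dots,h-1$ contain three disjoint paths. The *main path* is the one entered from the root. It ends in color $\kappa(\omega)=\sum_\ell\sigma_\ell$.

Put $F_J=\Psi(X_J)$, so that $\|F_J\|^2=|J|-\frac12$. For $\{a,b,c\}=\mathbb Z_3$, define
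$$\Delta_c=F_{abc}-F_{ac}-F_{bc}+F_c,\qquad\Delta=(\Delta_0,\Delta_1,\Delta_2).$$
We show that $\Delta$ is bounded away from zero, and then that it is small on average.

**Step 1: $\|\Delta(\omega)\|>1/6$ for every $\omega$.** Put $v_c=F_{abc}-F_{ab}$. For all $J\subseteq\mathbb Z_3$, including $\varnothing$, let $\widetilde F_J=F_{\mathbb Z_3}-\sum_{c\notin J}v_c$. Then $\widetilde F_J=F_J$ for $|J|\ge2$, and $\widetilde F_c=F_c-\Delta_c$.

The quantity $\|\widetilde F_J\|^2$ is quadratic in the three indicator variables of $J$, so its alternating sum vanishes. Hence
$$\sum_c\|\widetilde F_c\|^2=\|\widetilde F_\varnothing\|^2+3\cdot\tfrac32-\tfrac52\ge2.$$
On the other hand, $\sum_c\|F_c\|^2=\frac32$. The triangle inequality gives $\|\Delta\|\ge\sqrt2-\sqrt{3/2}>1/6$.

**Step 2: $\mathbb E\|\Delta_{\kappa(\omega)}(\omega)\|^2=O(r^4/K)$.** Fix $\sigma$ and let $c=\kappa(\omega)$. For $J\ni c$, let $Y_J$ be $X_J$ with the two non-main paths deactivated and all sinks retained. This is a valid configuration.

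Remove those two paths one at a time. Let $\pi$ be the path being removed, and let $\xi$ be what remains. For $t\in\mathbb Z_K$, let $\pi+t$ be obtained by adding $t$ to every index of $\pi$, keeping the same target sink. These $K$ paths are disjoint from each other and from the active nodes of $\xi$.

Activating any subset of them gives a configuration with the same sinks, and each state depends on at most one activation bit. Lemma A.1 with $A=3$ gives
$$\mathbb E_t\|\Psi(\xi\cup(\pi+t))-\Psi(\xi)\|^2\le48r^2/K.$$
Shifting $\pi$ preserves the distribution of the indices and leaves $\xi$ unchanged. Applying this to both removals yields
$$\mathbb E\|\Psi(X_J)-\Psi(Y_J)\|^2=O(r^2/K)\qquad(J\ni c).\tag{8}$$

Now start from $Y_{\{c\}}$. Activate arbitrary sets $z,z'\in\{0,1\}^K$ of sinks of colors $a$ and $b$, and call the resulting value of $\Psi$ $\Phi(z,z')$. It has degree at most $r$, and $\|\Phi\|^2\le2K+1$. By Lemma A.1, the concatenated vector $(\Phi(e_t,z')-\Phi(0,z'))_t$ has squared norm at most $16r^2(2K+1)$ for every $z'$. Applying the lemma to this vector, as a function of $z'$, gives
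$$\sum_{t,t'}\|\Phi(e_t,e_{t'})-\Phi(e_t,0)-\Phi(0,e_{t'})+\Phi(0,0)\|^2\le256r^4(2K+1).$$
The indices $j_{h,a},j_{h,b}$ are uniform and independent of $Y_{\{c\}}$. Therefore
$$\mathbb E\|\Psi(Y_{abc})-\Psi(Y_{ac})-\Psi(Y_{bc})+\Psi(Y_c)\|^2=O(r^4/K).$$
Together with (8), this proves the step.

**Step 3: changing the main color.** Obtain $\omega'$ from $\omega$ by adding a uniform element of $\mathbb Z_3$ to one uniformly chosen $\sigma_\ell$. Then $\omega'$ has the same law as $\omega$, and $\kappa(\omega')$ is uniform given $\omega$.

For fixed indices, each state of $X_J$ depends on at most one shift. So the Fourier expansion of $\Delta$ on $\mathbb Z_3^{h-2}$ uses only characters involving at most $r$ coordinates. Also $\|\Delta\|^2\le144$. By Parseval's identity,
$$\mathbb E\|\Delta(\omega')-\Delta(\omega)\|^2\le\frac{4r}{h-2}\,\mathbb E\|\Delta\|^2=O(r/h).$$

Combining the three steps,
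$$\frac1{108}<\mathbb E\|\Delta_{\kappa(\omega')}(\omega)\|^2\le2\,\mathbb E\|\Delta_{\kappa(\omega')}(\omega')\|^2+2\,\mathbb E\|\Delta(\omega')-\Delta(\omega)\|^2=O\Big(\frac{r^4}K+\frac rh\Big).$$
All implied constants are absolute, so this is impossible when $c_0$ is large enough. □

### A.5 General semidefinite relaxations

*Proof of Corollary 4.3.* We use Theorem 1.8 of Lee et al. (2015), in the following form. Suppose $f:\{0,1\}^N\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most $r$. Then, for $n\ge2N$, the matrix $(f(x_S))_{S,x}$, indexed by $N$-subsets $S\subseteq[n]$ and by $x\in\{0,1\}^n$, has positive semidefinite rank at least $c_f(n/\log n)^{r/2}$, where $c_f>0$.

Fix $r$ and take $f=\mathrm{OPT}(G_r)+1-v_{G_r}$. Place $G_r$ on $S$ and leave the other vertices isolated. Isolated vertices can be merged with zero certificates, so this graph has $B_5=\mathrm{OPT}(G_r)$.

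Take a relaxation of size $R$ as in the corollary, and add the constant functions to its space. Every $f(x_S)$ is then a sum of squares from that space. If $q(x)$ is the vector of basis functions, this means $f(x_S)=\langle M_S,q(x)q(x)^\top\rangle$ for some $M_S\succeq0$. Hence $R+1\ge c_f(n/\log n)^{r/2}$. Since $r$ was arbitrary, the claim follows. □

### A.6 Approximate simulation

We use the regret bound for exponential weights with the two constant experts (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). It gives functions $p_\tau:\{0,1\}^{\tau-1}\to[0,1]$ such that, for all $z\in\{0,1\}^s$ and $\beta\in\{0,1\}$,
$$\frac1s\sum_{\tau=1}^s|p_\tau(z_{<\tau})-z_\tau|\le\frac1s\sum_{\tau=1}^s|\beta-z_\tau|+\epsilon_s,\qquad\epsilon_s=\sqrt{\frac{\ln2}{2s}}.\tag{9}$$
Because (9) holds for every sequence, it can be used as a local inequality.

*Proof of Theorem 4.6.* Fix a $k$-schedule, and write $\preceq$ for $\preceq_{(k+1)s}$. Each current vertex is a block $A$ of original vertices. For an edge $e\in\partial A$ leaving $A$, let $e_A$ be its endpoint in $A$.

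We assign to each block a random Boolean function $g_A$ of at most $s$ original labels. Its distribution does not depend on $x$. Put
$$\varphi_A(x)=\mathbb E\sum_{e\in\partial A}w_e\,|x_{e_A}-g_A(x)|.$$
For a singleton take $g_{\{v\}}=x_v$. Then $\varphi$ vanishes on singletons, and also on the final block, which has no boundary.

Suppose step $j$ merges blocks $A_1,\dots,A_t$ into $A$, where $t\le k$. Let $d_1,\dots,d_t$ be their boundary weights, with total $D_j$, and write $g_i=g_{A_i}$. Let $v_j(x)$ be the value of the edges that become internal at this step, and let $v_j(g)$ be their value when each $A_i$ is labeled $g_i$.

Let $\beta$ be a $d$-weighted majority of the $g_i$. If some $d_i\ge D_j/2$, choose $\beta=g_i$ and call the step *dominated*. Three kinds of inequality hold for every realization of the $g_i$.

- By (1), $v_j(g)+\sum_id_i|g_i-\beta|\le C_j+U_j$.
- A newly internal edge $uv$, with $u\in A_i$ and $v\in A_{i'}$, has value under $x$ at most its value under $g$ plus $w_{uv}(|x_u-g_i|+|x_v-g_{i'}|)$.
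- An edge leaving $A$ from $u\in A_i$ satisfies $|x_u-\beta|\le|x_u-g_i|+|g_i-\beta|$.

Each involves at most $(k+1)s$ labels. Weighting the third kind by $w_e$, summing, and averaging gives
$$v_j(x)+\mathbb E\sum_{e\in\partial A}w_e|x_{e_A}-\beta|\ \preceq\ C_j+U_j+\sum_i\varphi_{A_i}.\tag{10}$$

In a dominated step set $g_A=\beta$, which depends on at most $s$ labels. The left side of (10) is then $v_j+\varphi_A$.

Otherwise, draw $s$ edges of $\partial A$ independently with probabilities $w_e/D_j$, and let $u_1,\dots,u_s$ be their endpoints in $A$. Draw uniform $\tau\in[s]$ and $\theta\in[0,1]$, and set
$$g_A(x)=\mathbf 1[\theta<p_\tau(x_{u_1},\dots,x_{u_{\tau-1}})].$$
Apply (9) with $z_\tau=x_{u_\tau}$ and the function $\beta$. Each realization involves at most $s+ks$ labels. Since $u_\tau$ is independent of $\beta$ and of the earlier samples, averaging gives
$$\varphi_A\ \preceq\ \mathbb E\sum_{e\in\partial A}w_e|x_{e_A}-\beta|+\epsilon_sD_j.$$

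In this case every $d_i<D_j/2$, so some set $S$ of blocks has $d(S)\in[D_j/3,2D_j/3]$. To find it, take one block of weight at least $D_j/3$ if there is one, and otherwise add blocks until that weight is reached. Substituting $S$ into (1) gives $U_j\ge D_j/3-C_j$, that is, $D_j\le3(C_j+U_j)$.

Thus every step, dominated or not, satisfies
$$v_j+\varphi_A\ \preceq\ (1+3\epsilon_s)(C_j+U_j)+\sum_i\varphi_{A_i}.$$
Sum over the steps. The potentials cancel, and each edge becomes internal exactly once, so
$$v_G\preceq(1+3\epsilon_s)\sum_j(C_j+U_j).$$
Finally, $3\epsilon_s<2/\sqrt s$. Minimizing over schedules proves the theorem. □
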